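# Finite Capacity of Meanshift Shape Formation: Planar Shapes With a Corner and Generic Smooth Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mass-distribution meanshift control represents a shape independently of the swarm size. This raises the question of how many robots one shape can hold when the kernel $e^{-\beta|x|^2}$ is fixed. We prove that for a planar shape with a corner on its convex hull, every equilibrium occupies at most $C(1+\beta)^2$ distinct positions. The constant depends on the shape, but not on the number of robots or on the square lattice used for sampling. With exact mass estimates, a larger swarm is therefore driven toward collision from every initial configuration. The same bound shows that a source with a log-Lipschitz density on such a shape has a finite optimal reproduction alphabet under squared error, of size $O(D^{-2})$ at distortion $D$. The proof counts the critical points of a Gaussian convolution, and the order $\beta^2$ is optimal for that count. In every dimension $d\ge2$ and for bounded $\beta$, we also obtain a finite, non-explicit bound for an open dense set of smooth shapes, finely sampled. Some hypothesis is necessary: for large $\beta$, a continuous disc has collision-free equilibria of every size.

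**Index Terms**—Shape formation, meanshift control, Gaussian mixtures, rate–distortion theory, critical points.

## I. Introduction

Distribution-based methods specify a formation without assigning a goal to each robot [1]–[3]. In the method of Cai et al. [1], the shape is replaced by $m$ sample points. Each of $n$ robots moves toward nearby samples that are poorly covered, as measured by a Gaussian kernel. With exact mass estimates, the swarm provably approaches the critical set of an error metric. Those authors note that a fixed shape may be unable to hold a growing swarm, and they recommend $m\ge5n$ together with enough area for the robots. The number of robots that the control law itself can keep apart is not determined there.

The error metric of [1] is the negative log-likelihood of a Gaussian mixture. Its minimizers over all mixing measures are the nonparametric maximum likelihood estimators of statistics [4] and the optimal reproduction laws of rate–distortion theory [5]. On the line, these laws are finite for bounded sources [6], [7]. Counting complex zeros gives $O(1+\beta)$ atoms [8], [9], and finer counts have been predicted and studied for the related scalar channel problem [10], [11].

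Two obstacles arise in higher dimensions.

The first is that analyticity no longer implies finiteness. It confines the support to a null set, but this set may contain curves, and rotationally symmetric sources do produce circles. We know of no earlier finiteness theorem for a continuous planar source such as the uniform law on a triangle.

The second is that growth bounds do not control the common zeros of two holomorphic functions [12]. For mixtures with $m$ components, fewnomial methods give bounds that grow exponentially in $m^2$ [13], [14]. Han, Shen and Wu [15] treat random samples in all dimensions, using a probabilistic lower bound on a complex sphere. A lattice-sampled or continuous shape offers no such randomness.

This paper overcomes both obstacles by using the geometry of the shape. The contributions are as follows.

1) For a planar shape with a corner on its convex hull, Gaussian smoothing of a weight whose logarithm is $O(\beta)$-Lipschitz has at most $C(1+\beta)^2$ critical points (Theorem 1). The bound is deterministic, uniform over square-lattice samplings, and of optimal order. For one fixed finite sample we do not claim finiteness itself as new. What is new is the independence of $m$ and the continuous case.

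2) In every dimension $d\ge2$ and for bounded $\beta$, an open dense set of smooth shapes has finite capacity, uniformly over fine samplings (Theorem 2). Continuous rotationally symmetric shapes are exceptions for large $\beta$ (Theorem 5).

3) Under exact mass estimation, a swarm that exceeds the capacity has minimum separation tending to zero (Theorem 3). The finite-alphabet theorem of Fix and Rose extends to planar sources with a corner and a log-Lipschitz density (Theorem 4).

The idea of counting complex critical points comes from [8], [9], and the tools from several complex variables are classical. The new step reduces the problem to the complex cone $x\cdot x=0$, where a single corner supplies enough information.

Section II formulates the problem, and Section III describes equilibria through a scalar field. Section IV proves the capacity bounds, Section V evaluates their sharpness, and Section VI concludes.

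## II. Problem Formulation and Overview

### A. Robot Model

Lengths are scaled so that the shape $\Omega$, a Borel set of positive volume, lies in the closed unit ball $\mathbb B\subset\mathbb R^d$. A *sampling with spacing $h>0$* is the uniform probability measure $\rho$ on a nonempty set $\{q_1,\dots,q_m\}=\Omega\cap\mathcal L$. Here $\mathcal L$ is any rotated and translated copy of $h\mathbb Z^d$. The *sampling with $h=0$* is the normalized volume measure of $\Omega$.

For a probability measure $\mu$ and $\beta>0$, let
$$
P_\mu(q)=\int e^{-\beta|q-p|^2}\,d\mu(p),\qquad F(\mu)=-\int\ln P_\mu\,d\rho. \tag{1}
$$
A swarm corresponds to $\mu=\frac1n\sum_i\delta_{p_i}$. For $h>0$, $P_\mu(q_k)$ is the mass of sample $k$ in [1], and $F$ is the error metric of [1] up to an additive constant. An *equilibrium* is a critical point of $F$ as a function of $(p_1,\dots,p_n)$. It need not be stable.

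The controller of [1] is $\dot p_i=\mathrm{sat}(v_i^{\rm ms}+v_i^{\rm cv})$. The meanshift command $v_i^{\rm ms}$ is a positive multiple of $-\nabla_{p_i}F$, and $v_i^{\rm cv}$ is a collision-avoidance command. Statements about trajectories use the following assumption from [1].

**Assumption 1.** The finite sample set is fixed, and every robot uses the exact masses.

Under Assumption 1, every trajectory is bounded and approaches the set of equilibria [1, Lemma 4 and Theorem 3]. We use no other property of the controller.

### B. Capacity and Corners

**Definition 1.** The *capacity* $N(\rho,\beta)$ is the supremum of the number of distinct positions in an equilibrium, over all equilibria and all $n$.

**Definition 2.** A planar shape has a *corner* at $q_0$ if the following conditions hold.

- (C1) There are a unit vector $\nu_0$ and $c_1\in(0,1]$ such that $\nu_0\cdot(q-q_0)\le-c_1|q-q_0|$ for all $q\in\Omega$.
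- (C2) The shape is tangent at $q_0$ to a sector $T=\{s_1e_1+s_2e_2:s_1,s_2\ge0\}$, where $e_1,e_2$ are linearly independent unit vectors. That is, for every $\epsilon>0$, the sets $\Omega$ and $q_0+T$ agree near $q_0$ outside the closed angular $\epsilon$-neighborhoods of the two bounding rays.

Every simple polygon has a corner, whether or not it is convex or has holes: any vertex of its convex hull qualifies. So does every convex body whose boundary is not $C^1$. No regularity or connectedness is required away from $q_0$.

### C. Overview

Robots in equilibrium sit at critical points of an entire function $\phi$. A complex curve of critical points through a real point must come close to the cone $x\cdot x=0$ at every large scale. In the plane this cone consists of two complex lines. A corner keeps $\nabla\phi$ away from zero near one point of each line, and a barrier function converts this local information into a global count. In higher dimensions, small bumps on an analytic boundary exclude critical points near a whole spherical section of the cone.

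## III. Field Description of Equilibria

For a positive continuous weight $g$ on $\mathbb B$, define
$$
\phi(x)=\int e^{-\beta|x-q|^2}g(q)\,d\rho(q). \tag{2}
$$
Taking $g=1/P_\mu$ gives $\nabla_{p_i}F=-\frac1n\nabla\phi(p_i)$. We call $\phi$ a *swarm field* if $g=1/P_\mu$ for some probability measure $\mu$ on $\mathbb B$.

**Lemma 1.** All real critical points of (2) lie in $\mathbb B$, and there is exactly one if $\beta<1/2$. For a swarm field, $\ln g$ is $4\beta$-Lipschitz on $\mathbb B$.

*Proof.* See Appendix C. ∎

Thus the capacity is at most the largest number of critical points of a swarm field.

For $x,y\in\mathbb C^d$, write $x\cdot y=\sum_jx_jy_j$, and let $|x|$ be the Hermitian norm. With $w(q)=e^{-\beta|q|^2}g(q)$, the field extends to the entire function
$$
\phi(x)=e^{-\beta x\cdot x}H(x),\qquad H(x)=\int e^{2\beta x\cdot q}w(q)\,d\rho(q),
$$
whose holomorphic gradient is
$$
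\nabla\phi(x)=2\beta e^{-\beta x\cdot x}\int(q-x)e^{2\beta x\cdot q}w(q)\,d\rho(q). \tag{3}
$$
Multiplying $g$ by a constant does not change the critical points. If we normalize $H(0)=1$, then
$$
|\phi(x)|\le e^{-\beta\operatorname{Re}(x\cdot x)+2\beta|x|}\quad(x\in\mathbb C^d),\qquad
\phi(x)\ge e^{-3\beta}\quad(x\in\mathbb B). \tag{4}
$$

**Lemma 2.** Suppose that a real critical point $x_0$ is not isolated among the complex critical points. Then it lies on an irreducible analytic set $\Gamma$ of positive dimension that consists of critical points. The field is constant on $\Gamma$. For every $\lambda\ge3$, some $x\in\Gamma$ satisfies
$$
|x|=\lambda,\qquad |x\cdot x|\le8\lambda.
$$

*Proof.* See Appendix C. ∎

## IV. Capacity Analysis

We write $dd^c=\frac i\pi\partial\bar\partial$ and $\omega=dd^c|\xi|^2$. A smooth function $u$ is plurisubharmonic (psh) if $dd^cu\ge0$. The standard facts that we need are stated in Lemma 7 of Appendix A.

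### A. Planar Shapes With a Corner

Given a unit vector $\nu\in\mathbb R^2$, introduce coordinates on $\mathbb C^2$ by
$$
\xi=\zeta_1(\nu+i\nu^\perp)+\zeta_2(\nu-i\nu^\perp).
$$
Then $\xi\cdot\xi=4\zeta_1\zeta_2$ and $|\xi|^2=2|\zeta_1|^2+2|\zeta_2|^2$. Define
$$
W_\delta=\{|\zeta_1-1|\le\delta,\ |\zeta_2|\le\delta\}\ \cup\ \{|\zeta_2-1|\le\delta,\ |\zeta_1|\le\delta\}.
$$
The next lemma is the only place where the upper bound uses the corner.

**Lemma 3.** Let $\Omega$ have a corner and let $\kappa>0$. There is $\delta\in(0,1/4]$ such that every $R_0\ge1$ admits a finite $R_1$ with the following property. For each $\beta\ge1/2$ and each sampling, there are $R\in[R_0,R_1]$ and a unit vector $\nu$ such that
$$
|\nabla\phi(R\xi)|\ge e^{-8\beta R^2}\qquad(\xi\in W_\delta)
$$
whenever $\ln g$ is $\kappa\beta$-Lipschitz and $H(0)=1$.

*Proof.* See Appendix C. ∎

**Lemma 4.** For every $\delta\in(0,1/4]$, there are $\tau>0$ and a smooth compactly supported function $\chi(\zeta_1,\zeta_2)\ge0$ such that $\chi(0)=2$ and $\chi$ is psh on
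$$
\{\operatorname{Re}(\xi\cdot\xi)<\tau\}\setminus W_\delta .
$$

*Proof.* See Appendix C. ∎

These two lemmas yield the main result.

**Theorem 1.** Let $\Omega\subset\mathbb R^2$ have a corner and let $\kappa>0$. There is $C=C(\Omega,\kappa)$ such that the field (2) has at most $C(1+\beta)^2$ real critical points, for every $\beta>0$, every sampling with $h\ge0$, and every weight whose logarithm is $\kappa\beta$-Lipschitz. In particular,
$$
N(\rho,\beta)\le C(\Omega,4)\,(1+\beta)^2 .
$$

*Proof.* By Lemma 1, we may assume $\beta\ge1/2$. Normalize $H(0)=1$. Constants $C$ below depend only on $\Omega$ and $\kappa$.

*Step 1: Scaling.* Take $\delta$ from Lemma 3 and $\tau,\chi$ from Lemma 4. Let $B\subset\mathbb C^2$ be an open ball about the origin, of radius $r\ge2$, that contains $\operatorname{supp}\chi$. It also contains $W_\delta$. Choose $R_0\geq 1$ so large that $\chi\ge1$ on $\{|\xi|\le1/R_0\}$ and $\tau R^2-2rR\ge5$ for all $R\ge R_0$.

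Take $R$ and $\nu$ from Lemma 3, and put $f(\xi)=\phi(R\xi)$. Changing $\nu$ only rotates $\chi$, so no constant depends on $\nu$. By (3), (4) and Lemma 3, there is $A$ with $4\beta\le A\le C\beta$ such that

- (i) $|\nabla f|\le e^A$ on $4B$;
- (ii) $|\nabla f|\ge e^{-A}$ on $W_\delta$;
- (iii) $|f|\le e^{-5\beta}$ on $B\cap\{\operatorname{Re}(\xi\cdot\xi)\ge\tau\}$;
- (iv) $f\ge e^{-3\beta}$ and $\chi\ge1$ at every real critical point.

*Step 2: Isolation.* Suppose that a real critical point of $f$ is not isolated in $\mathbb C^2$, and let $\Gamma$ be the rescaled set from Lemma 2. On $\Gamma$ we have $\nabla f=0$ and $|f|\ge e^{-3\beta}$. By (ii), (iii) and Lemma 4, $\chi$ is psh near every point of $\Gamma$. It attains a positive maximum on $\Gamma$, so it is constant there by Lemma 7(a). This is impossible, because $\Gamma$ is unbounded and $\chi$ has compact support.

*Step 3: A test function.* Fix a smooth $k:\mathbb R\to[0,1]$ with $k=0$ on $(-\infty,-4]$ and $k=1$ on $[-3,\infty)$. Put
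$$
\ell=\beta^{-1}\ln|f|,\qquad \psi=\chi\,k(\ell),
$$
with $\psi=0$ where $f=0$. Then $\psi$ is smooth, nonnegative and supported in $B$. By (iv), $\psi\ge1$ at each real critical point.

The function $\psi$ vanishes where $|f|<e^{-4\beta}$. Elsewhere, $dd^c\ell=0$ and $|\nabla\ell|\le Ce^{4\beta}|\nabla f|$. Therefore (i) gives
$$
dd^c\psi\ \ge\ k(\ell)\,dd^c\chi-C\big(|\nabla\ell|+|\nabla\ell|^2\big)\omega\ \ge\ k(\ell)\,dd^c\chi-Ce^{3A}|\nabla f|\,\omega .
$$
Outside $W_\delta$, the term $k(\ell)\,dd^c\chi$ is nonnegative by (iii). On $W_\delta$, it is at least $-C\omega\ge-Ce^A|\nabla f|\,\omega$ by (ii). Hence
$$
dd^c\psi\ge-Ce^{3A}|\nabla f|\,\omega\qquad\text{on }B. \tag{5}
$$

*Step 4: An integral bound.* Let $s=e^{-3A}$. For $0<\epsilon\le s$, consider the smooth psh functions
$$
u_\epsilon=\tfrac12\ln\big(|\nabla f|^2+\epsilon^2\big).
$$
We have $u_s\geq u_\epsilon$, and the inequality $\frac12\ln(1+t^2)\le t$ gives $(u_s-u_\epsilon)|\nabla f|\le s$. Together with (5), this yields
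$$
(u_\epsilon-u_s)\,dd^c\psi\le C\omega .
$$
Integrating by parts and using $dd^c(u_\epsilon+u_s)\ge0$, we obtain
$$
\begin{aligned}
\int\psi\,\big[(dd^cu_\epsilon)^2-(dd^cu_s)^2\big]
&=\int(u_\epsilon-u_s)\,dd^c\psi\wedge dd^c(u_\epsilon+u_s)\\
&\le C\int_B\omega\wedge dd^c(u_\epsilon+u_s).
\end{aligned}
$$
Both $u_\epsilon$ and $u_s$ are at most $A+1$ on $4B$ and at least $-A$ on $W_\delta$. By Lemma 7(d), the right side is at most $CA$. Moreover, $|u_s|\le3A$ on $2B$, so Lemma 7(c) gives $\int_B(dd^cu_s)^2\le CA^2$. Thus
$$
\int\psi\,(dd^cu_\epsilon)^2\le CA^2\qquad(0<\epsilon\le s). \tag{6}
$$

*Step 5: Counting.* The form
$$
\sigma_\epsilon=\Big(dd^c\tfrac12\ln\big(|y|^2+\epsilon^2\big)\Big)^2
$$
is the Fubini–Study probability measure on $\mathbb C^2$, dilated by $\epsilon$. It concentrates at $y=0$ as $\epsilon\to0$, and its pullback under $\nabla f$ is $(dd^cu_\epsilon)^2$.

Take any $J$ real critical points, and choose disjoint neighborhoods $U_1,\dots,U_J$ on which $\psi\ge1/2$. By Step 2 and Lemma 7(b), each image $\nabla f(U_j)$ contains a neighborhood of $0$. The area formula gives
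$$
\int_{U_j}(dd^cu_\epsilon)^2\ge\sigma_\epsilon\big(\nabla f(U_j)\big)\longrightarrow1 .
$$
By (6), $J\le CA^2\le C\beta^2$. The capacity bound follows from Lemma 1. ∎

### B. Generic Smooth Shapes

A *smooth shape* is a nonempty open set with $C^\infty$ boundary whose closure lies in the open unit ball. Smooth shapes carry the $C^\infty$ topology on their boundaries. In this subsection, $d\ge2$ and $\beta_0\ge1/2$ are fixed.

**Lemma 5.** Let $\rho$ be a probability measure on $\mathbb B$. Suppose that for all $\beta\in[1/2,\beta_0]$, every real critical point of every swarm field is isolated among the complex critical points. Then the number of real critical points is bounded uniformly over all swarm fields, all $\beta\le\beta_0$, and all probability measures on $\mathbb B$ in a weak neighborhood of $\rho$.

*Proof.* See Appendix C. ∎

**Lemma 6.** Let $\Omega_0=\{|q|<1:\ Q(q)<0\}$ be a smooth shape, where $Q$ is a polynomial and $\nabla Q\neq0$ on $\partial\Omega_0$. Put $\mathsf s(a)=\sup_{q\in\Omega_0}a\cdot q$. There are $\epsilon\in(0,1)$ and $C$ such that
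$$
\left|\int_{\Omega_0}(1,q)\,e^{t\xi\cdot q}w(q)\,dq\right|\le Ce^{t(\mathsf s(\operatorname{Re}\xi)-\epsilon)}
$$
whenever $t\ge0$, $|\xi|=1$ and $|\xi\cdot\xi|\le\epsilon$. Here $w=e^{-\beta|q|^2}/P_\mu$, with any $\beta\le\beta_0$ and any probability measure $\mu$ on $\mathbb B$.

*Proof.* See Appendix C. ∎

**Theorem 2.** There is an open dense set of smooth shapes in $\mathbb R^d$, each of which admits $N_0<\infty$ and $h_0>0$ with the following property. For all $\beta\le\beta_0$ and all samplings with $0\le h\le h_0$, every swarm field has at most $N_0$ real critical points. In particular, $N(\rho,\beta)\le N_0$.

*Proof.* Consider the shapes whose volume measure satisfies the conclusion of Lemma 5. They form an open set. They have the stated property, since lattice samplings converge weakly to the volume measure as $h\to0$. It remains to prove density.

Polynomial approximation of a defining function shows that the shapes in Lemma 6 are dense. Fix such a shape $\Omega_0$ and its constant $\epsilon$. Choose points $y_1,\dots,y_J\in\partial\Omega_0$ such that
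$$
\max_j a\cdot y_j\ge\mathsf s(a)-\epsilon/2\qquad(|a|\le1) \tag{7}
$$
and any $d+1$ or fewer of them are affinely independent. They can be chosen one at a time near a fine net, because no open piece of a compact analytic hypersurface lies in a hyperplane.

Near each $y_j$, push the boundary outward along its normal by a fixed smooth bump profile of width $\eta$ and height $e^{-\eta^{-1/3}}$. The resulting shapes $\Omega_\eta$ tend to $\Omega_0$ in $C^\infty$ as $\eta\to0$. The added piece at $y_j$ lies within $O(\eta)$ of $y_j$ and has volume $V_j\asymp\eta^{d-1}e^{-\eta^{-1/3}}$.

We claim that $\Omega_\eta$ satisfies the hypothesis of Lemma 5 for all small $\eta$. Suppose that this fails along a sequence $\eta\to0$, and put $\lambda=\eta^{-1/2}$. By Lemma 2, some swarm field with $\beta\in[1/2,\beta_0]$ has a critical point $x=\lambda\xi$ with $|\xi|=1$ and $|\xi\cdot\xi|\le8/\lambda$.

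The weights $w=e^{-\beta|q|^2}/P_\mu$ are uniformly Lipschitz and uniformly bounded away from $0$ and $\infty$ on $\mathbb B$. Set
$$
\alpha_j=V_jw(y_j)e^{2\beta x\cdot y_j},\qquad S=\sum_j|\alpha_j|.
$$
Then
$$
\int_{\Omega_\eta}(1,q)\,e^{2\beta x\cdot q}w\,dq=\sum_j\alpha_j(1,y_j)+o(S). \tag{8}
$$
Indeed, replacing each added piece by a point mass costs $O(\lambda\eta S)$. By Lemma 6 and (7), the integral over $\Omega_0$ is $O(Se^{-\epsilon\lambda/2}/\min_jV_j)$. Both errors are $o(S)$.

Pass to a subsequence on which $\alpha_j/S\to\gamma_j$ and $\xi\to a+ib$. Then $\sum_j|\gamma_j|=1$, and $(a+ib)\cdot(a+ib)=0$ gives $|a|^2=1/2$ and $a\cdot b=0$. Since the factors $V_jw(y_j)$ are comparable, $\gamma_j\ne0$ only if $y_j$ maximizes $a\cdot y$ among the chosen points. These maximizers lie in one hyperplane. Hence there are at most $d$ of them, and they are affinely independent.

By (3), criticality means
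$$
\int_{\Omega_\eta} q\,e^{2\beta x\cdot q}w\,dq=\lambda\xi\int_{\Omega_\eta} e^{2\beta x\cdot q}w\,dq .
$$
After division by $S$, the left side stays bounded by (8). Passing to the limit gives
$$
\sum_j\gamma_j=0,\qquad \sum_j\gamma_jy_j=\theta(a+ib)
$$
for some $\theta\in\mathbb C$. Take the product of the second identity with $a$. The left side becomes a multiple of $\sum_j\gamma_j=0$, and the right side becomes $\theta/2$. Thus $\theta=0$. Affine independence now forces all $\gamma_j=0$, a contradiction. ∎

### C. Consequences for Control and Coding

**Theorem 3.** Suppose that Assumption 1 holds and $N=N(\rho,\beta)$ is finite. Consider any swarm size, any initial configuration, and any admissible controller gains. For every $r>0$ and all sufficiently large $t$, the robots lie in at most $N$ balls of radius $r$. If $n>N$, then
$$
\min_{i\ne j}|p_i(t)-p_j(t)|\longrightarrow0 .
$$
In the plane, the coverage rate of [1] satisfies $\limsup_{t\to\infty}M_{\rm cover}\le3N/(2n)$.

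*Proof.* The trajectory approaches the set of equilibria, each of which has at most $N$ distinct positions. This proves the first two assertions. The rate $M_{\rm cover}$ is the fraction of $\Omega$ covered by discs of area $3|\Omega|/(2n)$ centered at the robots. Letting $r\to0$ gives the last assertion. ∎

For a fixed planar shape with a corner, robots can therefore stay separated only if $\beta$ grows at least like $\sqrt n$. Neither finer sampling nor a larger avoidance gain can replace this growth.

The second consequence uses the parametric description of the squared-error rate–distortion function [5], [7]. Let the distortion $D$ lie strictly between zero and the total variance of the source. Then an optimal reproduction law $\mu$ minimizes (1) for some $\beta>0$, and its test channel is $e^{-\beta|q-p|^2}\mu(dp)/P_\mu(q)$.

**Theorem 4.** Let $\Omega\subset\mathbb R^2$ have a corner, and let the source $\rho$ have a positive density on $\Omega$ with Lipschitz logarithm. There is $C=C(\rho)$ such that every minimizer of (1) over probability measures is supported on at most $C(1+\beta)^2$ points. Every optimal reproduction law at a distortion $D$ in the above range is supported on at most $C(1+1/D)^2$ points.

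*Proof.* Let $\mu$ be a minimizer and take $g=1/P_\mu$ in (2). Perturbing $\mu$ toward $\delta_x$ shows that $\phi(x)\le1$ for all $x$. Since $\int\phi\,d\mu=1$, the support of $\mu$ consists of global maxima of $\phi$. It lies in $\mathbb B$ by Lemma 1, whose proof applies to every probability measure $\rho$ on $\mathbb B$.

For $\beta<1/2$, the support is one point. Otherwise, extend the logarithm of the source density to an $L$-Lipschitz function on $\mathbb B$ and absorb the density into the weight. Theorem 1 then applies with $h=0$ and $\kappa=4+2L$.

At each support point $p$, the relations $\phi(p)=1$ and $\Delta\phi(p)\le0$ give
$$
\int|q-p|^2\,\frac{e^{-\beta|q-p|^2}}{P_\mu(q)}\,d\rho(q)\le\frac1\beta .
$$
Integration against $\mu$ yields $D\le1/\beta$, which proves the second bound. ∎

## V. Sharpness Evaluation

The last theorem tests both the exponent and the geometric hypothesis in Theorem 1. Its lattice example is in the spirit of Kashyap and Krishnapur [16].

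**Theorem 5.** Let $\rho$ be the normalized volume measure of $\Omega$.

(a) If $\Omega\subset\mathbb R^2$ contains a disc, then for all large $\beta$ some swarm field has at least $c\beta^2$ local maxima, where $c=c(\Omega)>0$.

(b) For every planar shape and every $\beta\ge1$, we have $N(\rho,\beta)\ge c\beta$, where $c=c(\Omega)>0$.

(c) Suppose that $\Omega$ is invariant under rotations about the origin in $\mathbb R^2$, or about the third axis in $\mathbb R^3$. Let $s^2$ be the variance of the first coordinate under $\rho$. If $2\beta s^2>1$, then for every $n\ge2$ there is an equilibrium with $n$ distinct positions.

*Proof.* See Appendix B. ∎

Part (a) shows that the critical-point bound has the correct order for every shape with a corner. The swarm used there is not claimed to be an equilibrium. For the capacity of such a shape at $h=0$, we obtain only $c\beta\le N\le C\beta^2$ when $\beta\ge1$.

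Part (c) shows that the geometric hypothesis cannot be dropped. Applied to a solid circular cone, it also shows that one pointed vertex does not suffice in three dimensions.

## VI. Conclusion

One corner on the convex hull of a planar shape limits every meanshift equilibrium to $C(1+\beta)^2$ positions, uniformly in the swarm size and the lattice spacing. The same estimate gives finite reproduction alphabets for log-Lipschitz sources on these shapes. For bounded $\beta$, finite capacity also holds on an open dense set of smooth shapes in every dimension $d\ge2$.

Three questions are left open: the exact growth rate of the capacity, the case of polyhedra in three dimensions, and whether a smooth planar shape without full rotational symmetry can have infinite capacity.

## Appendix A: Preliminary Lemmas

**Lemma 7** (standard; see [17] for (a), (b) and [18] for (c), (d))**.**

(a) An irreducible analytic set $\Gamma\subset\mathbb C^d$ of positive dimension is unbounded, and its regular part is connected and dense. A smooth function that is psh near $\Gamma$ and attains its maximum on $\Gamma$ is constant there. If $\Gamma$ meets an open ball $B$ and $f$ is holomorphic near $\Gamma\cap\overline B$, then $|f|$ attains its maximum over $\Gamma\cap\overline B$ on $\partial B$.

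(b) Let $x_0$ be an isolated zero of a holomorphic map $G:\mathbb C^d\to\mathbb C^d$. The image of each neighborhood of $x_0$ contains a neighborhood of $0$. The zero has a finite multiplicity $k$. On a sufficiently small closed ball about $x_0$, every holomorphic map uniformly close enough to $G$ has at most $k$ zeros.

For the remaining parts, let $B\subset\mathbb C^2$ be a ball and let $u$ be smooth and psh on $\mathbb C^2$.

(c) (Chern–Levine–Nirenberg.) $\int_B(dd^cu)^2\le C_B\sup_{2B}|u|^2$.

(d) (Green–Jensen.) For every $\xi\in B$, $\int_B\omega\wedge dd^cu\le C_B\big(\sup_{4B}u-u(\xi)\big)$.

## Appendix B: Proof of Theorem 5

*Part (a).* Suppose that $\Omega$ contains the disc $B(x_0,3r)$. Put $k=r\beta$ and $\epsilon=e^{-k^2/(4\beta)}=e^{-r^2\beta/4}$. Place one robot at every point of $(2\pi/k)\mathbb Z^2\cap\mathbb B$.

Normalized Gaussian tails beyond distance $r$ are $O(\epsilon^3)$, for both the lattice sum and the integral. Poisson summation therefore gives a constant $Z>0$ such that, for $q=(q^1,q^2)\in B(x_0,2r)$,
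$$
P_\mu(q)/Z=(1+2\epsilon\cos kq^1)(1+2\epsilon\cos kq^2)+O(\epsilon^3).
$$
Also $P_\mu/Z\ge c$ throughout $\mathbb B$, since the grid spacing is $o(\beta^{-1/2})$.

Expand $Z/P_\mu$ to second order in $\epsilon$. Normalized Gaussian convolution multiplies the Fourier mode $kj$, $j\in\mathbb Z^2$, by $\epsilon^{|j|^2}$. Hence, on $B(x_0,r)$, the field is a positive multiple of
$$
1-2\epsilon^2(\cos kx_1+\cos kx_2)+O(\epsilon^3).
$$
For large $\beta$, its value at the center of each grid square in this disc exceeds all its values on the boundary of that square. Each of these squares contains a local maximum, and there are at least $c(rk)^2$ of them.

*Part (b).* Cover $\mathbb B$ by $n\le C\beta$ squares of side $\beta^{-1/2}$, and put one robot in each. Then $P_\mu\ge e^{-2}/n$ on $\mathbb B$, so $F\le\ln\beta+C$. A minimizer over $n$-robot configurations exists, because projection onto $\mathbb B$ does not increase $F$. This minimizer is an equilibrium.

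Suppose that it has $J$ distinct positions, and let $\Delta(q)$ be the distance from $q$ to the nearest one. We have
$$
P_\mu(q)\le e^{-\beta\Delta(q)^2/2}\int e^{-\beta|q-p|^2/2}\,d\mu(p).
$$
Jensen's inequality gives
$$
F\ge\frac\beta2\int\Delta^2\,d\rho+\ln\frac{\beta|\Omega|}{2\pi},
$$
so $\int\Delta^2d\rho\le C/\beta$. On the other hand, $J$ discs of squared radius $|\Omega|/(2\pi J)$ cover at most half of $\Omega$. Thus $\int\Delta^2d\rho\ge|\Omega|/(4\pi J)$, and $J\ge c\beta$.

*Part (c).* In the plane, put $p_j=re_j$, where $e_1,\dots,e_n$ are equally spaced unit vectors. Since $\sum_je_j=0$, expansion of (1) gives
$$
F(r)=F(0)+\beta(1-2\beta s^2)r^2+O(r^3).
$$
Also $F(r)\to\infty$ as $r\to\infty$. The minimum is therefore attained at some $r>0$. By dihedral symmetry, $\nabla_{p_j}F=\gamma e_j$ with the same $\gamma$ for all $j$. The identity $F'(r)=0$ gives $\gamma=0$.

In three dimensions, place all robots at the mean height of $\rho$. The vertical Gaussian factor separates, so the planar calculation is unchanged. The vertical components of the gradient are equal by symmetry and sum to zero, so they also vanish. ∎

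## Appendix C: Proof of Lemmas

*Proof of Lemma 1.* For real $x$, take means and covariances under the probability measure proportional to $e^{-\beta|x-q|^2}g(q)\,d\rho(q)$. Then
$$
\nabla\ln\phi=2\beta(\mathbb Eq-x),\qquad \nabla^2\ln\phi=4\beta^2\operatorname{Cov}(q)-2\beta I .
$$
The first identity places every critical point in $\mathbb B$. Since $\operatorname{Cov}(q)\preceq I$, the second shows that $\ln\phi$ is strongly concave for $\beta<1/2$. The same gradient formula, applied to $P_\mu$, gives $|\nabla\ln P_\mu|\le4\beta$ on $\mathbb B$. ∎

*Proof of Lemma 2.* Let $\Gamma$ be a positive-dimensional irreducible component of $\{\nabla\phi=0\}$ through $x_0$. The field is constant on the regular part of $\Gamma$, hence on all of $\Gamma$. The two bounds in (4) then give
$$
\operatorname{Re}(x\cdot x)\le2|x|+3\qquad(x\in\Gamma).
$$
For $\lambda\ge3$, the function $1/(4\lambda-x\cdot x)$ is therefore holomorphic near $\Gamma\cap\{|x|\le\lambda\}$. Its modulus at $x_0$ is at least $1/(4\lambda)$. By Lemma 7(a), some $x\in\Gamma$ with $|x|=\lambda$ satisfies $|4\lambda-x\cdot x|\le4\lambda$. ∎

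*Proof of Lemma 3.* We first show that every lattice sampling has a uniformly sharp vertex.

By (C2), $\Omega$ contains an open truncated sector at $q_0$. Thus some sample lies within $C_1h$ of $q_0$, where $C_1$ depends only on $\Omega$. For $h$ bounded below, this follows simply from $\Omega\subset\mathbb B$.

Let $a$ be a unit vector with $|a-\nu_0|\le c_1/2$. By (C1), any sample maximizing $a\cdot q$ lies within $2C_1h/c_1$ of $q_0$. The number of lattice points in that disc is bounded independently of $h$. Hence one sample $q_*$ is a maximizer for a set of directions whose measure is bounded below. The normal cone of the sample set at $q_*$ is convex, so it contains an arc of directions whose length is bounded below. The midpoint $\nu_*$ of this arc satisfies
$$
\nu_*\cdot(q_k-q_*)\le-c_2|q_k-q_*|\quad\text{for all }k, \tag{9}
$$
where $c_2=c_2(\Omega)\in(0,1]$.

Put $\delta=\min(c_1,c_2)/4$ and $c_0=c_1^2/32$. We will choose $R$ and $\nu$ such that
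$$
|H(R\xi)|\ge c_0\,H(R\operatorname{Re}\xi)\quad\text{whenever }|\xi-(\nu+i\nu^\perp)|\le2\delta. \tag{10}
$$
This ball and its complex conjugate cover $W_\delta$, and on them $1/2\le|\xi|\le2$. Note that $\ln w$ is $(\kappa+2)\beta$-Lipschitz.

*Fine samplings.* We claim that there is $\epsilon_0>0$ such that (10) holds with $\nu=\nu_0$ whenever $R\ge1/\epsilon_0$ and $2\beta Rh\le\epsilon_0$.

Otherwise, take a sequence of counterexamples with $R\to\infty$, $2\beta Rh\to0$ and $\xi\to\xi_\infty$. Put $t=2\beta R\ge R$ and $y=t(q-q_0)$. Up to a constant factor, the image of $\rho$ is either area measure on $t(\Omega-q_0)$, or a measure with mass $(th)^2$ at each lattice point of that set. By (C2), these measures converge to area measure on $T$ against continuous functions of compact support. Their masses on unit squares are uniformly bounded. Moreover,
$$
\operatorname{Re}\xi\cdot y\le-\frac{c_1}{2}|y|,\qquad \left|\ln\frac{w(q)}{w(q_0)}\right|\le\frac{\kappa+2}{2R}|y|
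$$
on their supports. Thus the integrals of $e^{\xi\cdot y}w(q)/w(q_0)$ have uniformly small tails, and they converge to
$$
\int_Te^{\xi_\infty\cdot y}\,dy=\frac{|\det(e_1,e_2)|}{(\xi_\infty\cdot e_1)(\xi_\infty\cdot e_2)} .
$$
The same holds with $\xi$ replaced by $\operatorname{Re}\xi$. Since (C1) and (C2) give $\nu_0\cdot e_j\le-c_1$, we obtain
$$
\frac{|H(R\xi)|}{H(R\operatorname{Re}\xi)}\longrightarrow\prod_{j=1}^2\frac{|\operatorname{Re}\xi_\infty\cdot e_j|}{|\xi_\infty\cdot e_j|}\ge\frac{c_1^2}{16}>c_0 .
$$
This contradiction proves the claim.

Enlarge $R_0$ so that $R_0\ge\max(1/\epsilon_0,4/c_0)$. If $2\beta R_0h\le\epsilon_0$, choose $R=R_0$ and $\nu=\nu_0$.

*Coarse samplings.* If $2\beta R_0h>\epsilon_0$, choose $\nu=\nu_*$ and $R=R_1$, where $R_1\ge\max(R_0,2(\kappa+2)/c_2)$. By (9), the modulus of the term of $H(R\xi)$ at $q_k$, divided by that at $q_*$, is at most $e^{-c_2\beta R|q_k-q_*|/2}$. The sum of these ratios over $q_k\ne q_*$ is at most
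$$
\sum_{j\in\mathbb Z^2\setminus\{0\}}\exp\left(-\frac{c_2\epsilon_0R_1}{4R_0}|j|\right).
$$
Choose $R_1$ so that this sum is at most $1/2$. Then $|H(R\xi)|\ge\frac13H(R\operatorname{Re}\xi)$, which implies (10).

*The gradient bound.* In either case, put $x=R\xi$. By (3) and (10),
$$
|\nabla\phi(x)|\ge2\beta e^{-\beta|x|^2}\big(c_0|x|-1\big)H(\operatorname{Re}x).
$$
Here $2\beta\ge1$, $c_0|x|\ge2$, $H(\operatorname{Re}x)\ge e^{-2\beta|x|}$ and $|x|\le2R$. The stated bound follows on the ball in (10). It holds on the conjugate ball because $\phi(\bar x)=\overline{\phi(x)}$. ∎

*Proof of Lemma 4.* Put $M=1+17\delta^{-2}$ and $\tau=\delta/(4M)$. Define
$$
U=\{\operatorname{Re}(\zeta_1\zeta_2)<\tau/2\}\setminus W_{\delta/2},\qquad U_0=U\cap\{|\zeta_1\zeta_2|\le M\tau\},
$$
and
$$
\Psi=\frac1{(1-\zeta_1)(1-\zeta_2)(1-\zeta_1\zeta_2/\tau)} .
$$
On $U_0$ we have $|1-\zeta_1\zeta_2/\tau|>1/2$. We also have $|1-\zeta_1|>\delta/2$. Otherwise $|\zeta_1|\ge7/8$ and $|\zeta_2|\le\frac87M\tau<\delta/2$, which would put the point in $W_{\delta/2}$. Likewise, $|1-\zeta_2|>\delta/2$.

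Thus $\Psi$ is holomorphic near $U_0$ and tends to zero as $|\zeta|\to\infty$ in $U_0$. At points of $U$ with $|\zeta_1\zeta_2|=M\tau$,
$$
|\Psi|\le\frac{4}{\delta^2(M-1)}<\frac14 .
$$
Choose a smooth convex nondecreasing function $\vartheta$ with $\vartheta=0$ on $(-\infty,1/4]$ and $\vartheta(1)=2$. The function equal to $\vartheta(|\Psi|^2)$ on $U_0$ and to zero on $U\setminus U_0$ is smooth and psh on $U$. It vanishes outside a bounded set.

Multiply it by a smooth nonnegative cutoff that is supported in $U$ and equals one on the closed subset $\{\operatorname{Re}(\zeta_1\zeta_2)\le\tau/4\}\setminus\operatorname{int}W_\delta$ of $U$. The product, extended by zero, is the required $\chi$, since $\xi\cdot\xi=4\zeta_1\zeta_2$ and $\Psi(0)=1$. ∎

*Proof of Lemma 5.* Suppose not. By Lemma 1, there are $\rho_j\to\rho$, measures $\mu_j$ on $\mathbb B$, and $\beta_j\in[1/2,\beta_0]$ whose swarm fields $\phi_j$ have at least $j$ real critical points. Pass to a subsequence on which $\mu_j$ and $\beta_j$ converge. The weights then converge uniformly on $\mathbb B$, so $\phi_j$ converges locally uniformly on $\mathbb C^d$ to a swarm field $\phi$ of $\rho$.

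The real critical points of $\phi$ form a compact set of isolated points, hence a finite set. For large $j$, all real critical points of $\phi_j$ lie in prescribed small balls about them. By Lemma 7(b), their number is at most the sum of the multiplicities. This is a contradiction. ∎

*Proof of Lemma 6.* We deform the domain of integration into $\mathbb C^d$. Write $\xi=a+ib$, and consider the polynomial vector field
$$
X=|\nabla Q|^2b-(b\cdot\nabla Q)\nabla Q .
$$
It satisfies $X\cdot\nabla Q=0$ and $b\cdot X\ge0$. On $\overline{\Omega_0}$, consider the sum of nonnegative terms
$$
\big(\mathsf s(a)-a\cdot q\big)+b\cdot X(q). \tag{11}
$$
If $|\xi|=1$ and $\xi\cdot\xi=0$, then $a\perp b$ and $|a|^2=|b|^2=1/2$. Where the first term vanishes, $q$ is a boundary point with $\nabla Q(q)$ parallel to $a$, so the second term is positive. By compactness, (11) is at least some $c>0$ for all unit $\xi$ with $|\xi\cdot\xi|$ sufficiently small.

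Next,
$$
1/w(q)=\int e^{2\beta q\cdot p-\beta|p|^2}\,d\mu(p).
$$
For $|\operatorname{Im}q|\le1/(4\beta_0)$, the phase of the integrand lies in $[-1/2,1/2]$. Thus $w$ is holomorphic and bounded on a complex neighborhood of $\mathbb B$, uniformly in $\mu$ and $\beta\le\beta_0$.

Let $\Phi_z$ be the flow of $X$, which is holomorphic in $z$ for small complex $z$. For small real $z$, it maps $\Omega_0$ diffeomorphically onto itself. If $G$ denotes the integrand in the lemma, then
$$
\int_{\Omega_0}G(\Phi_z(q))\det D\Phi_z(q)\,dq
$$
is constant for small real $z$, and hence for small complex $z$. The admissible range of $z$ does not depend on $t$, $\xi$, $\mu$ or $\beta$.

For $z=i\eta$ with small $\eta\in(0,1)$, the lower bound on (11) gives
$$
\operatorname{Re}\big(\xi\cdot\Phi_{i\eta}(q)\big)=a\cdot q-\eta\,b\cdot X(q)+O(\eta^2)\le\mathsf s(a)-c\eta+C\eta^2 .
$$
Fix $\eta$ so that $C\eta\le c/2$. All other factors in the deformed integral are uniformly bounded. Any sufficiently small $\epsilon\le c\eta/2$ now gives the result. ∎
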